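\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newtheorem*{cited}{Theorem A}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Non-Euclidean Directional Search\\ That Is Optimal up to an Absolute Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
We study the minimization of a convex $L$-smooth function on $\RR^n$ from $N$ directional derivatives, when a minimizer lies within distance $R$ of the starting point in the $p$-norm, $1\le p\le2$. Let $1/p+1/q=1$. For $\ln n\le N\le 10^{-4}n^2$, the minimax error is shown to be $LR^2\min\{n,N\}^{1+2/q}/N^2$ up to absolute constants. Earlier accelerated methods have $n$ in place of $\min\{n,N\}$, and lose a further factor $\ln^2n$ when $p=1$. The basic method ties the distribution of its directions to the current mirror point. Its expected error is $O(\Lambda\|x_*-x_0\|_1^2/N^2)$, where $\Lambda\le nL$ is the sum of the coordinate smoothness constants. For $N<n$ it is run on a growing set of coordinates, and the error bound no longer depends on the dimension. The optimal rate is also attained on any closed convex set once $N$ is at least of order $n\ln\ln n$.

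\medskip
\textit{Keywords:} directional derivatives, accelerated methods, non-Euclidean prox-structure, linear coupling, minimax rates.
}

\section{Introduction}

In \cite{VGG}, Vorontsova, Gasnikov and Gorbunov proposed the method ACDS for smooth convex minimization from directional derivatives. It couples a Euclidean gradient step with a mirror step in the $p$-norm, following the scheme of \cite{AO}. For sparse solutions it needs about $\sqrt n$ times fewer oracle calls than the Euclidean method of \cite{NS}. Stochastic, gradient-free and non-accelerated versions followed in \cite{DGG,GDG}. Recently Dorn et al.\ \cite{Dorn} proved a lower bound that matches ACDS up to logarithmic factors when the number of calls $N$ is roughly between $n$ and $n^2$.

These works leave three gaps. First, for $p=1$ the upper and lower bounds on the error differ by a factor $\ln^2 n$. One logarithm comes from the $\infty$-norm of a random direction, and the other from the size of a prox-function that is strongly convex in the $1$-norm. Second, for $N\ll n$ and $1<p<2$ the bounds differ by a power of $n/N$. Third, the analysis of ACDS fails under constraints, and this case was posed in \cite{VGG} as an open problem. (For constraints in the Euclidean setup see \cite{SEGA,ZT}.)

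The present paper closes the first gap, closes the second for $N\ge\ln n$, and closes the third for $N\gtrsim n\ln\ln n$. The main idea is to give up strong convexity in a fixed norm. Our prox-function is of size $\|x\|_1^2$, with no logarithm, but it is only weakly curved along coordinates where the mirror point is large. The random direction is stretched along those coordinates, so they are estimated more accurately. This increases the squared length of the direction by a factor of at most two.

Several ingredients come from elsewhere. Replacing entropy by another regularizer to remove a logarithm is due to Audibert and Bubeck \cite{AB} in bandit problems, and sampling adapted to a barrier appears in \cite{AHR}. For $N<n$ we locate large gradient coordinates by the repeated hashing of Indyk, Price and Woodruff \cite{IPW}, which was applied to sparse gradients in \cite{QT}. That technique costs a factor $\ln\ln n$. We avoid the factor by letting several searches share a measurement, in the manner of superposition coding \cite{Cover}. No sparsity of the gradient is assumed. Constraints are handled by an augmented Lagrangian \cite{Rock}, with an initial phase similar to that of \cite{SJM}.

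\section{Problem statement}

Consider the problem
\begin{equation}\label{problem}
f(x)\to\min_{x\in Q},
\end{equation}
where $Q\subseteq\RR^n$ is closed and convex, $n\ge3$, and a solution $x_*$ exists. Outside Section~\ref{sec:Q} we take $Q=\RR^n$. The function $f$ is convex on $\RR^n$ and its gradient is $L$-Lipschitz in the $2$-norm. Hence \cite[Theorem 2.1.5]{Nes}
\begin{equation}\label{coco}
f(u)\ge f(x)+\la\nabla f(x),u-x\ra+\frac1{2L}\|\nabla f(u)-\nabla f(x)\|_2^2 .
\end{equation}
Let $L_i\in(0,L]$ be a Lipschitz constant of $\partial f/\partial x_i$ in the variable $x_i$. The choice $L_i=L$ is always allowed.

One oracle call returns the exact number $\la\nabla f(x),v\ra$ for chosen $x,v\in\RR^n$. Throughout, $x_0$ is the starting point, $1\le p\le2$, $1/p+1/q=1$, and $C$ denotes absolute constants that may change from line to line.

The main theorem of \cite{VGG} states that after $N$ calls ACDS satisfies
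\begin{equation}\label{old}
\E f(y_N)-f(x_*)\le 4\sqrt3\,\min\{2q-1,\,32\ln n-8\}\,\frac{n^{1+2/q}L\Theta}{N^2}.
\end{equation}
Here $\Theta\ge\frac12\|x_*-x_0\|_p^2$ is the Bregman divergence of a prox-function that is $1$-strongly convex in the $p$-norm. For $p=1$ and the standard prox-function centered at $x_0$, $\Theta$ is of order $\|x_*-x_0\|_1^2\ln n$. If $\|x_*-x_0\|_p\le R$, the non-accelerated method of \cite{DGG} has error $n^{2/q}LR^2/N$ up to the same logarithmic factors (it is stated there for $p=1,2$).

Let $\mathcal E_p(N,n)$ be the infimum of all $\varepsilon$ with the following property: some randomized method with at most $N$ calls has error at most $\varepsilon$, with probability at least $2/3$, on every $f$ as above that has a minimizer with $\|x_*-x_0\|_p\le R$. We prove that
\begin{equation}\label{main}
\mathcal E_p(N,n)\asymp \min\{n,N\}^{1+2/q}\,\frac{LR^2}{N^2},
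\qquad \ln n\le N\le10^{-4}n^2,
\end{equation}
with constants independent of all parameters, including $p$. For $p=1$ the error is thus $LR^2/N$ when $N\le n$, and $nLR^2/N^2$ when $N\ge n$.

\section{The lower bound}

The lower estimate in \eqref{main} is a direct consequence of the following result.

\begin{cited}[{\cite[Theorem 2.1 and Corollary 2.2]{Dorn}}]
Let $d\ge1$ and $0<\varepsilon\le Lr^2/32$. Suppose a randomized method uses at most $T$ exact function values and has error at most $\varepsilon$, with probability at least $2/3$, on every convex $L$-smooth quadratic on $\RR^d$ with a minimizer of $2$-norm at most $r$. Then
$T\ge\frac{d}{4096}\min\{d,\sqrt{Lr^2/\varepsilon}\}$.
\end{cited}

\begin{proposition}
If $1\le N\le10^{-4}n^2$, then $\mathcal E_p(N,n)\ge10^{-8}\min\{n,N\}^{1+2/q}LR^2/N^2$.
\end{proposition}

Indeed, take $x_0=0$ and quadratics in the first $d=\min\{n,100N\}$ variables. Put $r=Rd^{1/2-1/p}$, so that the Euclidean ball of radius $r$ in $\RR^d$ lies in the $p$-ball of radius $R$. Define $\varepsilon$ by $\sqrt{Lr^2/\varepsilon}=10^4N/d$. This number lies in $[100,d]$, so Theorem~A requires more than $2N$ values. A directional derivative of a quadratic equals $(f(x+v)-f(x-v))/2$. Hence $N$ calls cannot give the accuracy $\varepsilon=10^{-8}d^{1+2/q}LR^2/N^2$.

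Nemirovski's problem on full-gradient methods over the $1$-ball, discussed in \cite{VGG}, has been solved up to logarithms in \cite{Log,MR}. With $N/n$ full gradients those methods give an error of about $n^3LR^2/N^3$, which does not improve on \eqref{main} for $N\le n^2$.

\section{Derivation of formula \eqref{main} for $Q=\RR^n$}

Shift the origin so that $x_0=0$. Fix $\Lambda>0$, put $\pi_i=L_i/\Lambda$, and define
\[
G(s)=\sum_{i=1}^n\Big(2|s_i|-\pi_i\ln\big(1+|s_i|/\pi_i\big)\Big),\qquad
\cB=\{s:G(s)\le1\},\qquad
\sigma(\theta)=\max_{s\in\cB}\la\theta,s\ra .
\]
The function $G$ is strictly convex and $\|s\|_1\le G(s)\le2\|s\|_1$. Therefore
\begin{equation}\label{equiv}
\|s\|_1\le1\ \text{ on }\cB,\qquad \tfrac12\|\theta\|_\infty\le\sigma(\theta)\le\|\theta\|_\infty .
\end{equation}
Let $s(\theta)$ be the maximizer in the definition of $\sigma(\theta)$, with $s(0)=0$. For $\theta\ne0$ the Lagrange conditions are $G(s)=1$ and $\theta\in\mu\,\partial G(s)$ with $\mu>0$. They give
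\begin{equation}\label{kkt}
s_i(\theta)=\pi_i\operatorname{sign}(\theta_i)\frac{(|\theta_i|-\mu)_+}{2\mu-|\theta_i|},
\qquad \tfrac12\|\theta\|_\infty<\mu<\|\theta\|_\infty .
\end{equation}
So $s(\theta)$ is found by solving one monotone scalar equation for $\mu$. Put
\[
\Phi(\theta)=\tfrac12\sigma(\theta)^2,\qquad z(\theta)=\sigma(\theta)s(\theta),\qquad
w_i(\theta)=1+|s_i(\theta)|/\pi_i .
\]
Our prox-function is half the square of the norm with unit ball $\cB$. Its conjugate is $\Phi$, and $z(\theta)$ is the mirror point of the dual vector $\theta$.

A set $S\subseteq\{1,\dots,n\}$ is called \emph{admissible} if $\sum_{i\in S}\pi_i\le1$. The method uses directions supported on such a set.

\begin{algorithm}[ht]
\caption{Accelerated search along stretched directions}\label{alg}
\begin{algorithmic}[1]
\Require the constants $L_i$ and $\Lambda$; an admissible set $S$.
\State $y_0\gets0$, $\theta_0\gets0$
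\For{$k=1,2,\dots$}
\State $\alpha_k\gets \frac{k}{324\Lambda}$, \quad $w\gets w(\theta_{k-1})$
\State $x_k\gets\frac{2}{k+1}z(\theta_{k-1})+\frac{k-1}{k+1}y_{k-1}$
\State Draw independent uniform signs $\xi_i$; put $v_i=\xi_i\sqrt{w_i}$ for $i\in S$ and $v_i=0$ otherwise
\State $D_k\gets\la\nabla f(x_k),v\ra$ \Comment{one oracle call}
\State $y_k\gets x_k-\frac{D_k}{18\Lambda}\,v$ \Comment{gradient step}
\State $\theta_k\gets\theta_{k-1}-\alpha_kD_k\,(v_i/w_i)_{i=1}^n$ \Comment{mirror step}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th1}
Run Algorithm~\ref{alg} with $S=\{1,\dots,n\}$ and $\Lambda=L_1+\dots+L_n$. Then for every $N\ge1$ and $u\in\RR^n$, whether or not $f$ has a minimizer,
\[
\E f(y_N)-f(u)\le\frac{1296\,\Lambda\,\|u-x_0\|_1^2}{N^2}.
\]
In particular, simultaneously for all $p\in[1,2]$,
\[
\E f(y_N)-f(x_*)\le\frac{1296\,n^{1+2/q}L\,\|x_*-x_0\|_p^2}{N^2}.
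\]
\end{theorem}

Compared with \eqref{old}, the factor $\min\{2q-1,32\ln n-8\}$ becomes a constant, and $\Theta$ is replaced by its smallest possible value. The method needs neither $p$ nor $R$. Applied in the variables $L_i^{1/4}x_i$, the theorem also recovers the rate $(\sum_i\sqrt{L_i})^2\|x_*-x_0\|_2^2/N^2$ of non-uniform coordinate descent \cite{AQRY}. For Euclidean bounds in terms of the Hessian trace see \cite{Yue}.

The proof rests on three lemmas, which treat the mirror step, the gradient step and their coupling. All proofs are in the Appendix.

\begin{lemma}\label{lem:mirr}
If $\theta$ and $\delta$ are supported on an admissible set $S$, then
\[
\Phi(\theta+\delta)\le\Phi(\theta)+\la z(\theta),\delta\ra+\tfrac92\max_i w_i(\theta)\delta_i^2 .
\]
\end{lemma}

In the next two lemmas $S$ is the admissible set used at iteration $k$, and it contains the support of $\theta_{k-1}$. We write $g_k=\nabla f(x_k)$, and $\E_k$ for the expectation given everything before iteration $k$.

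\begin{lemma}\label{lem:grad}
$\displaystyle \E_k f(y_k)\le f(x_k)-\frac{\E_kD_k^2}{36\Lambda}$.
\end{lemma}

\begin{lemma}\label{lem:coup}
Let $u\in\RR^n$, $A_k=\alpha_1+\dots+\alpha_k=\frac{k(k+1)}{648\Lambda}$, and
\[
\Psi_k=A_k\big(f(y_k)-f(u)\big)+\Phi(\theta_k)-\la\theta_k,u\ra+2\|u\|_1^2 .
\]
Then $\Psi_k\ge A_k(f(y_k)-f(u))$, and
\[
\E_k\Psi_k\le\Psi_{k-1}+\alpha_k\sum_{i\notin S}|g_{k,i}u_i|-\frac{\alpha_k}{2L}\|g_k-\nabla f(u)\|_2^2 .
\]
\end{lemma}

By Markov's inequality, Theorem~\ref{th1} gives the upper estimate in \eqref{main} for $N\ge n$. The remaining range is covered by the next theorem.

\begin{theorem}\label{th2}
Let $N\ge\ln n$ and $\|x_*-x_0\|_p\le R$. There is a method which, given $L,R,p,N$, makes at most $N$ calls and returns a point $\hat x$ such that, with probability at least $2/3$,
\[
f(\hat x)-f(x_*)\le C\,LR^2N^{2/q-1}.
\]
\end{theorem}

The method is Algorithm~\ref{alg} with $\Lambda$ of order $NL$ and a set $S$ that grows from the empty set. By Lemma~\ref{lem:coup}, omitting coordinate $i$ costs $\alpha_k|g_{k,i}u_i|$ at iteration $k$. When $|g_{k,i}|$ is small compared with $\|g_k\|_2^2$, the negative term of that lemma absorbs this cost. Otherwise we add $i$ to $S$ with probability at least proportional to $|g_{k,i}|$. A coordinate is added only once, so its total expected cost is bounded. The coordinates are found with the following tool, in which a measurement of a vector $a$ is an inner product $\la a,v\ra$.

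\begin{lemma}\label{lem:search}
For every $b\ge1$ there is a randomized procedure that makes at most $C(b+\ln^{1/8}n)$ adaptive measurements of $a\in\RR^n$ and returns a set $I$, whose size is at most the number of measurements made. If $\|a\|_2^2\le b$, then $\PP(i\in I)\ge1/2$ for every $i$ with $|a_i|\ge1$.
\end{lemma}

\section{The case $Q\ne\RR^n$}\label{sec:Q}

An example in \cite{VGG} shows that projecting the two steps of ACDS destroys the key inequality of its analysis. We keep the steps and change the objective instead. Assume that the Euclidean projection onto $Q$ is available. The gradient $\nabla f(x_*)$ need not vanish.

Let $J_0=\lceil\log_2\log_2n\rceil$ and $N\ge8nJ_0$. For $j\ge0$ put
\[
\rho_j=16Ln^{2^{-j}},\qquad N_j=2^{\max\{0,\,j-J_0\}}n,
\]
and let $J\ge J_0$ be the largest index with $N_J\le N/8$. Set $y^0=x_0$. At stage $j=1,\dots,J$, compute $\lambda_j=\nabla f(y^{j-1})$ with $n$ calls and form
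\[
F_j(x)=f(x)+\min_{u\in Q}\Big\{\la\lambda_j,u-x\ra+\frac{\rho_j}2\|u-x\|_2^2\Big\}.
\]
Run the method of Theorem~\ref{th1} on $F_j$ for $N_j$ iterations from $x_0$, with all $L_i$ equal to $L+\rho_j$. Call the result $y^j$. The output $\hat x$ is the projection of $y^J-\lambda_J/\rho_J$ onto $Q$.

\begin{theorem}\label{th3}
For every closed convex $Q$ and $N\ge8n\lceil\log_2\log_2n\rceil$, this method makes at most $N$ calls, and for all $p\in[1,2]$
\[
\E f(\hat x)-f(x_*)\le C\,\frac{nL\|x_*-x_0\|_1^2}{N^2}\le C\,\frac{n^{1+2/q}L\|x_*-x_0\|_p^2}{N^2}.
\]
\end{theorem}

The functions used in the Proposition have a global minimizer in the $p$-ball of radius $R$. So the last bound is optimal when $Q$ is that ball and $N\le10^{-4}n^2$.

\section{An example}

No numerical experiments were run, but the guarantees can be compared on the test problem of \cite{VGG}. There $f(x)=\|M(x-x_*)\|_2^2/(2\|M\|^2)$, where $M$ is an $n\times n$ matrix with independent entries uniform on $[0,1]$ and $\|M\|$ is its spectral norm. Also $L=1$ and $\|x_*-x_0\|_1=2$. For $n=10^3$ and $\varepsilon=10^{-4}$, the guarantee reported in \cite{VGG} is about $2.6\cdot10^5$ iterations.

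With $L_i=1$, Theorem~\ref{th1} gives about $2.3\cdot10^5$. With the exact constants $L_i$,
\[
\Lambda=\frac{\sum_{i,j}M_{ij}^2}{\|M\|^2}\le\frac{n^2\sum_{i,j}M_{ij}^2}{\big(\sum_{i,j}M_{ij}\big)^2}\longrightarrow\frac43
\]
in probability as $n\to\infty$. The guarantee is then about $8.3\cdot10^3$ iterations for all large $n$.

\section{Conclusion}

The minimax error of directional search in the $p$-norm setup has been determined up to absolute constants for all $p\in[1,2]$ and $\ln n\le N\le10^{-4}n^2$. It contains no logarithmic factor, and for $N\le n$ it does not depend on the dimension.

Algorithm~\ref{alg} makes one oracle call and solves one scalar equation per iteration. Theorem~\ref{th2} is a statement about oracle complexity only: its constant is very large, and it relies on exact oracle answers. Theorem~\ref{th3} queries $f$ outside $Q$, and we do not know whether its threshold $n\ln\ln n$ can be lowered to $n$.

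\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:mirr}]
Write $w=w(\theta)$ and $\gamma=\max_i\sqrt{w_i}|\delta_i|\ge\|\delta\|_\infty$. For $\theta=0$ the claim follows from \eqref{equiv}, so let $\theta\ne0$. Put $s=s(\theta)$, $s'=s(\theta+\delta)$ and $\Delta=s'-s$. By \eqref{kkt} these vectors are supported on $S$.

We have $G=\|\cdot\|_1+H$, where $H(s)=\sum_i\pi_i\omega(s_i/\pi_i)$ and $\omega(t)=|t|-\ln(1+|t|)$. The function $\omega$ is twice continuously differentiable, with $\omega''(t)=(1+|t|)^{-2}$. For $m=1+|t|$ and $h=|t'-t|$, Taylor's formula gives
\[
\omega(t')-\omega(t)-\omega'(t)(t'-t)\ge\int_0^h\frac{h-\eta}{(m+\eta)^2}\,d\eta
=\frac hm-\ln\Big(1+\frac hm\Big)\ge\frac{h^2}{2m(m+h)}.
\]
Put $r=\sum_{i\in S}|\Delta_i|/\sqrt{w_i}$. Since $\sum_{i\in S}(\pi_i+|s_i|+|\Delta_i|)\le4$, the Cauchy--Schwarz inequality yields
\[
H(s')-H(s)-\la\nabla H(s),\Delta\ra\ge\sum_{i\in S}\frac{\Delta_i^2}{2w_i(\pi_i+|s_i|+|\Delta_i|)}\ge\frac{r^2}8 .
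\]
The vector $\theta/\mu-\nabla H(s)$ is a subgradient of $\|\cdot\|_1$ at $s$. Hence
\[
0\ge G(s')-G(s)\ge\la\theta/\mu,\Delta\ra+r^2/8 .
\]
Write $\sigma=\sigma(\theta)$ and $\sigma'=\sigma(\theta+\delta)$. By \eqref{equiv} and \eqref{kkt} we have $\mu\ge\sigma/2$, so $\la\theta,\Delta\ra\le-\sigma r^2/16$. Therefore
\[
\sigma'-\sigma-\la s,\delta\ra=\la\delta,\Delta\ra+\la\theta,\Delta\ra\le\gamma r-\sigma r^2/16 .
\]
Also $|\sigma'-\sigma|\le\|\delta\|_\infty\le\gamma$. Consequently
\begin{align*}
\Phi(\theta+\delta)-\Phi(\theta)-\la z(\theta),\delta\ra
&=\tfrac12(\sigma'-\sigma)^2+\sigma\big(\sigma'-\sigma-\la s,\delta\ra\big)\\
&\le\tfrac12\gamma^2+\gamma\sigma r-(\sigma r)^2/16\le\tfrac92\gamma^2 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
We may assume $S\ne\emptyset$. Write $g=g_k$, $h=1/(18\Lambda)$, and
\[
\nu=\E_kD_k^2=\sum_{i\in S}w_ig_i^2,\qquad
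W=\sum_{i\in S}L_iw_i=\Lambda\sum_{i\in S}\big(\pi_i+|s_i(\theta_{k-1})|\big)\le2\Lambda .
\]
The function $\phi(x)=f(x_k+x)-f(x_k)-\la g,x\ra$ is convex, has coordinate constants $L_i$, and vanishes at $0$ together with its gradient.

We use the standard decoupling argument \cite[Section 6.1]{Ver}. Let $I$ be a uniformly random subset of $S$, let $v_I$ be $v$ with the coordinates outside $I$ set to zero, and let $e_i$ be the basis vectors. Then
\[
D_kv=d+4\,\E_I\big[\la g,v_{S\setminus I}\ra v_I\big],\qquad d=\sum_{i\in S}w_ig_ie_i .
\]
By convexity,
\[
\phi(-hD_kv)\le\tfrac13\phi(-3hd)+\tfrac23\E_I\,\phi\big(-6h\la g,v_{S\setminus I}\ra v_I\big).
\]
The vector $d$ is the convex combination of the vectors $(Wg_i/L_i)e_i$ with weights $L_iw_i/W$. Since $\phi(te_i)\le L_it^2/2$, we get $\phi(-3hd)\le\frac92h^2W\nu$.

For fixed $t$ and $I$, add the independent centered coordinates of $tv_I$ one at a time. The linear terms have mean zero, so $\E_k\phi(tv_I)\le\frac{t^2}2\sum_{i\in I}L_iw_i$. The vectors $v_I$ and $v_{S\setminus I}$ are independent given $I$. Hence
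\[
\E_k\E_I\,\phi\big(-6h\la g,v_{S\setminus I}\ra v_I\big)
\le18h^2\,\E_I\Big[\sum_{j\in S\setminus I}w_jg_j^2\sum_{i\in I}L_iw_i\Big]\le\tfrac92h^2W\nu .
\]
Thus $\E_kf(y_k)\le f(x_k)-h\nu+9h^2\Lambda\nu=f(x_k)-\nu/(36\Lambda)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coup}]
By \eqref{equiv},
$\Phi(\theta)-\la\theta,u\ra+2\|u\|_1^2\ge\frac18(\|\theta\|_\infty-4\|u\|_1)^2\ge0$.
This is the first claim.

Let $z=z(\theta_{k-1})$ and $\delta=\theta_k-\theta_{k-1}$. Both are supported on $S$. For $i\in S$ we have $\E_k\delta_i=-\alpha_kg_{k,i}$ and $w_i\delta_i^2=\alpha_k^2D_k^2$. Lemma~\ref{lem:mirr} gives
\[
\E_k\big[\Phi(\theta_k)-\Phi(\theta_{k-1})-\la\delta,u\ra\big]
\le-\alpha_k\la g_k,z-u\ra+\alpha_k\sum_{i\notin S}|g_{k,i}u_i|+\tfrac92\alpha_k^2\,\E_kD_k^2 .
\]
Since $\frac92\alpha_k^2\le A_k/(36\Lambda)$, Lemma~\ref{lem:grad} gives
\[
A_k\E_kf(y_k)\le A_kf(x_k)-\tfrac92\alpha_k^2\,\E_kD_k^2 .
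\]
Finally, $A_kx_k=A_{k-1}y_{k-1}+\alpha_kz$. Apply convexity to the pair $x_k,y_{k-1}$ and \eqref{coco} to the pair $x_k,u$:
\[
A_kf(x_k)\le A_{k-1}f(y_{k-1})+\alpha_kf(u)+\alpha_k\la g_k,z-u\ra-\frac{\alpha_k}{2L}\|g_k-\nabla f(u)\|_2^2 .
\]
The sum of the last three inequalities is the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
The sum over $i\notin S$ in Lemma~\ref{lem:coup} is empty. Hence
$A_N(\E f(y_N)-f(u))\le\E\Psi_N\le\Psi_0=2\|u\|_1^2$, and $A_N\ge N^2/(648\Lambda)$.
The second bound follows from $\Lambda\le nL$ and $\|x\|_1\le n^{1/q}\|x\|_p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Put $t_1=256$ and $t_{j+1}=t_j^2$. Let $J$ be the least index with $t_J\ge n$. If $J\ge2$, then $t_{J-1}<n$ gives $2^J\le\ln n$. The coordinates will be hashed into buckets. Each bucket is searched by one \emph{job}, which passes through levels $1,\dots,J$. Measurements are made in consecutive \emph{slots}, each shared by several jobs.

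\smallskip
\emph{Step 1: the schedule.} We assign a slot to each pair (job, level) so that:
\begin{itemize}
\item[(i)] the slots of a job strictly increase with the level;
\item[(ii)] a slot contains at most one job of each level;
\item[(iii)] if a job at level $j$ shares a slot with a job at a higher level, then the last slot of the latter precedes the level-$(j+1)$ slot of the former.
\end{itemize}
We claim that for every $d\ge0$ there is such a schedule $\Sigma(J,d)$ with $\binom{J+d-1}{d}$ jobs and $\binom{J+d}{d+1}$ slots.

For $J=1$ take one job and one slot. For $J\ge2$ take an empty slot followed by the blocks $\Sigma(J-1,0),\dots,\Sigma(J-1,d)$, with their levels renumbered $2,\dots,J$. The first block has one job; put its level~1 in the empty slot. Every later block has as many jobs as the preceding block has slots; put their first levels in those slots, one in each. Properties (i)--(iii) hold for level~1 by construction, and for the other levels by induction. Both counts follow from $\sum_{l=0}^d\binom{J+l-2}{l}=\binom{J+d-1}{d}$.

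Take $d=\lfloor J/100\rfloor$. There are $(J+d)/(d+1)\le101$ slots per job. The number of jobs is
\[
B_0\le\binom{J+d}{d}\le100^d\,1.01^{J+d}\le(101e)^{J/100}\le2^{J/8}.
\]
Since $B_0=1$ for $J=1$, we always have $B_0\le\ln^{1/8}n$. Let $B$ be the least multiple of $B_0$ with $B\ge t_1^{61}b$. Concatenating copies of $\Sigma(J,d)$ gives a schedule with $B$ jobs and at most $101B$ slots.

\smallskip
\emph{Step 2: the procedure.} Let $\Gamma_j=\{1/t_j,2/t_j,\dots,1\}^{61}$. Give each coordinate $i$ a bucket in $\{1,\dots,B\}$, a sign $\xi_i$, and labels $h_j(i)\in\Gamma_j$ for $j<J$, all uniform and independent. Let $h_J$ be a fixed injection of $\{1,\dots,n\}$ into $\Gamma_J$. A \emph{cell of level $j$} is the set of coordinates with a prescribed bucket and prescribed labels $h_1,\dots,h_{j-1}$. For such a cell put
\[
Y_j(\cC)=\sum_{i\in\cC}Y_j(i),\qquad Y_j(i)=\xi_ia_i\,(1,h_j(i))\in\RR^{62}.
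\]
A job at level $j$ holds a cell of level $j$, initially its whole bucket. In each slot we use $62$ measurements to obtain
\[
Z=\sum_l t_l^6\,Y_l(\cC_l),
\]
where $\cC_l$ is the cell held by the slot's job of level $l$. Jobs that have already failed are omitted.

When a job ends, it supplies an estimate $\widehat Y_l$ of each vector it has contributed, as described below. A job at level $j$ waits until the higher-level jobs of its slot have ended. By (iii) this happens before its own next slot. It then computes
\[
(\beta_0,\beta)=t_j^{-6}\Big(Z-\sum_{l>j}t_l^6\,\widehat Y_l\Big)\in\RR\times\RR^{61}.
\]
If $|\beta_0|<\frac12+\frac1{t_j}$, the job \emph{fails}. Otherwise it \emph{passes}: it rounds $\beta/\beta_0$ to the nearest point of $\Gamma_j$ and moves to the subcell with that label.

After level $J$ at most one coordinate remains. If there is one, say $i$, we measure $a_i$. The job \emph{succeeds} if $|a_i|\ge\frac12$, and fails in all other cases. A successful job adds $i$ to $I$ and supplies $\widehat Y_l=Y_l(i)$. A failed job measures separately every vector it has contributed and supplies the exact values.

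If more than $8B$ vectors would have to be measured again in this way, we stop and return $I=\emptyset$. The total number of measurements is therefore at most $CB\le C(b+\ln^{1/8}n)$. In Steps 3 and 4 we assume $\|a\|_2^2\le b$ and analyze the procedure without this stopping rule.

\smallskip
\emph{Step 3: good levels.} Fix $j$ and write $t=t_j$. Call a coordinate \emph{large} at this level if $|a_i|>t^{-15}$. Call a bucket \emph{$j$-clean} if, in each of its level-$j$ cells, there is at most one large coordinate and the sum of $Y_j(i)$ over the coordinates that are not large has $\infty$-norm at most $t^{-7}$.

A bucket has $(t/t_1)^{61}\le t^{61}$ cells of level $j$. Coordinates fall into a given cell independently, each with probability at most $t^{-61}/b$. There are at most $bt^{30}$ large coordinates, so the cell receives two of them with probability at most $t^{-62}$. Each component of the sum over the remaining coordinates is a sum of independent symmetric variables. Its fourth moment is at most $t^{-30}t^{-61}+3t^{-122}\le4t^{-91}$, so its modulus exceeds $t^{-7}$ with probability at most $4t^{-63}$. Thus a bucket fails to be $j$-clean with probability at most $1/t+248/t^2\le2/t$.

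For a bucket, let $M_l$ be the maximum of $\|Y_l(\cC)\|_\infty$ over its cells of level $l$. Then
$\E M_l^2\le\E\sum_{\cC}\|Y_l(\cC)\|_2^2\le62\|a\|_2^2/B\le1$.

Call level $j$ \emph{good} for a job if its level-$j$ slot has two properties:
\begin{itemize}
\item the bucket of every job of level $l\ge j$ in the slot is $l$-clean;
\item the buckets of the lower-level jobs satisfy $\sum_{l<j}t_l^6M_l\le t_j^4$.
\end{itemize}
This event depends only on the initial random choices. Since $\sum_{l<j}t_l^6\le2t_j^3$, Markov's inequality gives
\begin{equation}\label{good}
\PP(\text{level $j$ is not good})\le\sum_{l\ge j}\frac3{t_l}+\frac2{t_j}\le\frac8{t_j}.
\end{equation}

The bound \eqref{good} also holds for the job whose bucket contains a fixed coordinate $i$ with $|a_i|\ge1$. To see this, condition on the bucket of $i$. The estimates for the other buckets remain valid. In the bucket of $i$, the only new way to violate cleanness is for another large coordinate to share the cell of $i$. This has probability at most $t^{-31}$, which the constant $3$ in \eqref{good} allows for.

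\smallskip
\emph{Step 4: correctness and cost.} Suppose a job reaches a good level $j$. A higher-level job in the slot either failed and supplied an exact value, or succeeded. In the second case it found the unique large coordinate of its cell, so its estimate at level $l$ has error at most $t_l^{-7}$. Let $Y=Y_j(i)$ if the current cell has a large coordinate $i$, and $Y=0$ otherwise. Then
\[
\|(\beta_0,\beta)-Y\|_\infty\le t_j^{-7}+t_j^{-2}+t_j^{-6}\sum_{l>j}t_l^{-1}\le3t_j^{-2}.
\]
This has two consequences.
\begin{itemize}
\item[(a)] If the cell has a coordinate with $|a_i|\ge\frac12+\frac2{t_j}$, the job passes.
\item[(b)] If the job passes, the cell has a large coordinate $i$, and $|a_i|\ge\frac12+\frac1{t_j}-\frac3{t_j^2}\ge\frac12+\frac2{t_{j+1}}$. Moreover $\|\beta/\beta_0-h_j(i)\|_\infty\le12t_j^{-2}<\frac1{2t_j}$, so the next cell contains $i$.
\end{itemize}
Hence a job that passes level $j$ succeeds if levels $j,\dots,J$ are all good. A failed job has therefore contributed at most $l+1$ vectors, where $l$ is its last level that is not good ($l=0$ if there is none). By \eqref{good}, $\E(l+1)\le1+\sum_j8j/t_j\le2$. So the stopping rule is triggered with probability at most $1/4$.

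Finally, let $|a_i|\ge1$. All levels of its job are good with probability at least $1-\sum_j8/t_j\ge3/4$. In that case (a) and (b) show that the job returns $i$. Hence $\PP(i\in I)\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Let $T\ge1$ be an integer with $T^2\ge\ln n$, and let $m=C_0T$. The absolute integer constant $C_0\ge1$ is chosen below.

\smallskip
\emph{Normalization.} Replace $f$ by $f(x_0+rx)/(Lr^2)$, where $r=RT^{1/q}$. Then $L=1$, $x_0=0$ and $\|x_*\|_p^p\le T^{1-p}$. Obtain $u$ from $x_*$ by setting to zero the coordinates of modulus at most $1/T$. Then
\[
\|u\|_1\le T^{p-1}\|x_*\|_p^p\le1,\qquad \|u-x_*\|_2^2\le T^{p-2}\|x_*\|_p^p\le1/T .
\]
Since $\nabla f(x_*)=0$,
\begin{equation}\label{u}
f(u)-f(x_*)\le\frac1{2T},\qquad\|\nabla f(u)\|_2^2\le\frac1T .
\end{equation}

\emph{The method.} Run $T$ iterations of Algorithm~\ref{alg} with $L_i=1$ and $\Lambda=m$. Iteration $k$ uses a set $S_{k-1}$, where $S_0=\emptyset$. It ends with the following search at the point $x_k$, in which $g=g_k$.

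Measure $X=2|\la g,\zeta\ra|$ for a standard Gaussian vector $\zeta$, and draw $U$ uniformly from $(0,8)$. If $X^2/256\le U\le X$, apply Lemma~\ref{lem:search} to $a=g/U$ with $b=X^2/U^2$, and call the result $I_k$. Otherwise let $I_k=\emptyset$. Put $S_k=S_{k-1}\cup I_k$.

\smallskip
\emph{One search.} We have $\frac18\int_{X^2/256}^\infty X^2U^{-2}\,dU\le32$ and $\PP_k(U\le X)\le\|g\|_2/4$. So the number $c_k$ of calls made by the search satisfies
\begin{equation}\label{cost}
\E_kc_k\le C\big(1+\|g_k\|_2\ln^{1/8}n\big).
\end{equation}
We also claim that for every $i$
\begin{equation}\label{capture}
|g_{k,i}|\le\tfrac18\|g_k\|_2^2+64\,\PP_k(i\in I_k).
\end{equation}
It suffices to consider $|g_i|>\|g\|_2^2/8$, which forces $|g_i|<8$. With probability at least $1/2$ we have $\|g\|_2\le X\le4\|g\|_2$. Independently, $U\in[|g_i|/2,|g_i|]$ with probability $|g_i|/16$. If both events occur, then $X^2/256\le\|g\|_2^2/16\le U\le X$, $\|a\|_2^2\le b$ and $|a_i|\ge1$. Lemma~\ref{lem:search} then finds $i$ with probability at least $1/2$. This proves \eqref{capture}.

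\smallskip
\emph{Summation.} Let $\tau$ be the first $k\le T$ with $c_1+\dots+c_k>m$, and let $\tau=T$ if there is none. The event $\{k\le\tau\}$ is determined before iteration $k$. On this event $|S_{k-1}|\le m$, so $S_{k-1}$ is admissible.

By \eqref{u}, $\|g_k-\nabla f(u)\|_2^2\ge\frac12\|g_k\|_2^2-\frac1T$. Together with Lemma~\ref{lem:coup} and \eqref{capture}, this gives for $k\le\tau$
\[
\E_k\Psi_k\le\Psi_{k-1}-\frac{\alpha_k}8\|g_k\|_2^2+\frac{\alpha_k}{2T}
+64\,\alpha_k\,\E_k\sum_{i\in S_k\setminus S_{k-1}}|u_i| .
\]
The sets $S_k\setminus S_{k-1}$ are disjoint, $\alpha_k\le1/324$ and $\Psi_0\le2$. Summing up to $\tau$ and using \eqref{u} again, we get
\begin{equation}\label{stopped}
\E\Big[A_\tau\big(f(y_\tau)-f(x_*)\big)+\frac18\sum_{k\le\tau}\alpha_k\|g_k\|_2^2\Big]\le2+\frac{65}{324}\le3 .
\end{equation}
By the Cauchy--Schwarz inequality,
\[
\E\sum_{k\le\tau}\|g_k\|_2\le\Big(24\sum_{k\le T}\frac1{\alpha_k}\Big)^{1/2}\le C\sqrt{m(1+\ln T)} .
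\]
Since $\ln^{1/8}n\le T^{1/4}$, \eqref{cost} now gives $\E\sum_{k\le\tau}c_k\le C(T+\sqrt{mT})$, with $C$ independent of $C_0$. Choose $C_0$ so that this is at most $m/6$.

Apply Markov's inequality to this bound and to \eqref{stopped}. With probability at least $2/3$, the searches use at most $m$ calls, so that $\tau=T$, and
\[
f(y_T)-f(x_*)\le18/A_T\le C/T .
\]
In the original scale this error is $CLR^2T^{2/q-1}$.

The method returns $y_T$, unless the searches request more than $m$ calls, in which case it stops at once and returns $x_0$. It makes at most $(C_0+1)T$ calls. Take $T=\lfloor N/(C_0+1)\rfloor$. If $N$ exceeds a suitable absolute constant, then $T^2\ge N\ge\ln n$ and the theorem follows. For smaller $N$ return $x_0$, whose error is at most $LR^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
The number of calls is $\sum_{j=1}^J(n+N_j)\le2nJ_0+4N_J\le N$. Also $N_J>N/16$.

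The term added to $f$ in $F_j$ equals $\frac{\rho_j}2\operatorname{dist}^2(x-\lambda_j/\rho_j,Q)$ up to a constant. It is convex and $\rho_j$-smooth, and its gradient requires no oracle calls. Moreover $F_j(x_*)\le f(x_*)$. Put $R_1=\|x_*-x_0\|_1$. Theorem~\ref{th1}, applied with $u=x_*$ conditionally on the earlier stages, gives
\begin{equation}\label{stage}
\E F_j(y^j)-f(x_*)\le1296\,n(L+\rho_j)R_1^2/N_j^2 .
\end{equation}

Let $g_*=\nabla f(x_*)$ and $V(y)=f(y)-f(x_*)-\la g_*,y-x_*\ra$. By \eqref{coco},
$\|\nabla f(y)-g_*\|_2^2\le2LV(y)$. Let $u^j$ be the projection of $y^j-\lambda_j/\rho_j$ onto $Q$; it attains the minimum in $F_j(y^j)$. Put $\Delta_0=V(x_0)\le LR_1^2/2$, and for $j\ge1$ put
\[
\Delta_j=V(y^j)+\la g_*,u^j-x_*\ra+\frac{\rho_j}4\|u^j-y^j\|_2^2 .
\]
All three terms are nonnegative, the second by the optimality of $x_*$ on $Q$. Direct substitution gives
\begin{align*}
F_j(y^j)-f(x_*)&=\Delta_j+\la\lambda_j-g_*,u^j-y^j\ra+\frac{\rho_j}4\|u^j-y^j\|_2^2\\
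&\ge\Delta_j-\frac{\|\lambda_j-g_*\|_2^2}{\rho_j}\ge\Delta_j-\frac{2L}{\rho_j}\Delta_{j-1}.
\end{align*}
Combined with \eqref{stage}, this yields
\[
\E\Delta_j\le17\cdot1296\,n^{2^{-j}}\,\frac{nLR_1^2}{N_j^2}+\frac18\,n^{-2^{-j}}\,\E\Delta_{j-1}.
\]
Since $N_0=n$ and $N_j\le2N_{j-1}$, induction on $j\ge0$ gives
\[
\E\Delta_j\le34\cdot1296\,n^{2^{-j}}\,\frac{nLR_1^2}{N_j^2}.
\]
For $j=J\ge J_0$ we have $n^{2^{-J}}\le2$, so $\E\Delta_J\le CnLR_1^2/N^2$.

It remains to bound the error of $\hat x=u^J$. By smoothness,
\[
V(u)\le V(y)+\la\nabla f(y)-g_*,u-y\ra+\tfrac L2\|u-y\|_2^2\le2V(y)+L\|u-y\|_2^2 .
\]
Therefore $f(\hat x)-f(x_*)=V(u^J)+\la g_*,u^J-x_*\ra\le2\Delta_J$.
\end{proof}

\end{document}
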